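# S-Procedure LMIs for Robust Invariance of LPV Systems Can Need Exponentially More Data Than Exact Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the data needed by two certificates of robust control invariance for an unknown *linear parameter-varying* (LPV) system with $s$ scheduling parameters: the linear matrix inequalities (LMIs) of Mejari, Gupta and Piga, and the exact condition that they relax. We assume a fixed state dimension, box state and disturbance sets, bounded recorded states and i.i.d. symmetric disturbances. Lower bounds hold for all plants and causal experiments, and upper bounds for fully actuated plants. For every scheduling polytope and disturbance law, both sample complexities are bounded from above and below through one covering game. We construct instances in which the exact condition needs polynomially many samples and the LMIs need $e^{\Omega(s)}$. If the disturbance bound is a fixed fraction, at most $1/3$, of the state bound, this is the largest possible order of the gap. Giving the LMIs data of $\ell$ times the amplitude then lowers the worst-case exponent to order $s/\ell^4$, up to logarithms.

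## I. Introduction

*Robust control invariant* (RCI) sets certify that a constrained system can be operated indefinitely under bounded disturbances [1]. When the plant is unknown, one can require invariance for every model that explains a measured trajectory. Mejari, Gupta and Piga [2], extending [3], follow this route for LPV systems. They obtain LMIs by giving an S-procedure multiplier to each disturbance bound of each sample. In their example, a short trajectory that meets a rank condition is enough.

These LMIs are only sufficient. Exact linear programming conditions are available for a given polytope [4] and for polytopes with given facet directions and vertex configuration [5]. Per-sample multipliers are also used for stabilization [6], where their conservatism has been examined numerically [7]. We know of no published bound on the additional data that such multipliers require.

Sample complexity is better understood in identification. For random disturbances with enough mass near their bound, the set of admissible models shrinks at the optimal rate $1/T$ [8]–[10]. The closest work to ours is by Dahleh, Theodosopoulos and Tsitsiklis [11]. They found the exact exponential cost of $\ell_1$ identification under worst-case disturbances by a covering argument; see also [12]. Their obstruction applies to every algorithm. In our instances the data already prove invariance, and the exponential cost comes from the relaxation alone.

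In the setting of the abstract, we prove the following.

- Both conditions are governed by the same covering game on the scheduling polytope. If $\omega$ is the disturbance bound, a sample with disturbance $w$ enters through $\omega-|w|$ in the exact condition and through $\sqrt{\omega^2-w^2}$ in the LMIs (Theorem 4).
- The worst-case ratio of the two sample complexities lies between $e^{s\beta^2/8}$ and $e^{80s\beta^2\ln(1/\beta)}$, up to polynomial and logarithmic factors. Here $\beta$ is an explicit parameter, assumed to be at most $1/2$ (Theorem 6).
- For a box of scheduling parameters, both sample complexities are determined up to polynomial factors under a mild condition on the disturbance law. The gap can be superpolynomial even when the disturbance bound is tight (Corollary 7).

In a scalar example with $s=100$, a safe trajectory of $7000$ samples proves invariance with probability $0.99$, whereas the LMIs are infeasible on every safe trajectory shorter than $10^8$.

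## II. Notations and Preliminaries

The norm $\|\cdot\|_\infty$ is the largest modulus of the entries of a real or complex vector, or the induced matrix norm. Unit vectors are written $e_j$. The symbol $c_n$ denotes constants that depend only on $n$. For a polytope $\mathcal P$ that spans $\mathbb R^s$, we put $\|a\|_{\mathcal P}\triangleq\max_{p\in\mathcal P}|a^\top p|$. Let

$$J(y)\triangleq\tfrac{1+y}{2}\ln(1+y)+\tfrac{1-y}{2}\ln(1-y),\qquad 0\le y\le1,$$

and $J(y)=\infty$ for $y>1$. On $[0,1]$, $J$ is convex and increasing, with $y^2/2\le J(y)\le y^2/2+y^4$. For $\sigma$ uniform on $\{\pm1\}^s$, the Chernoff bound gives

$$\Pr\left(|\sigma^\top p|\ge ys\right)\le2e^{-sJ(y)},\qquad p\in[-1,1]^s,\ y\ge0.\tag{1}$$

**Lemma 1 ($\varepsilon$-nets [13]).** There is an absolute constant $c_0$ with the following property. Let $\varepsilon,\delta\in(0,1)$, and draw at least $c_0\varepsilon^{-1}(d\ln(2/\varepsilon)+\ln(1/\delta))$ independent points from a distribution on $\mathbb R^d$. With probability at least $1-\delta$, they meet every intersection of two closed half-spaces that has probability at least $\varepsilon$.

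**Lemma 2 (Kiefer–Wolfowitz [14]).** For a linear space of real continuous functions on a compact set, of dimension at most $d$, there is a probability measure $\nu$ such that $\max f^2\le d\int f^2\,d\nu$ for all $f$ in the space.

## III. Problem Formulation

### A. Data-generating LPV system and experiments

As in [2], the plant is

$$x_{t+1}=\mathcal A(p_t)x_t+B_ou_t+w_t=M_oz_t+w_t,\qquad z_t\triangleq\begin{bmatrix}p_t\otimes x_t\\u_t\end{bmatrix},$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $\mathcal A(p)=\sum_{j=1}^sp_jA_o^j$ and $M_o=[A_o^1\cdots A_o^s\ B_o]$. The scheduling set $\mathcal P$ is a polytope that spans $\mathbb R^s$, the input set $\mathcal U$ is a polytope, and

$$\mathcal X=[-1,1]^n,\qquad\mathcal W=[-\omega,\omega]^n,\qquad0<\omega<1.$$

Throughout, the entries $w_{t,j}$ are independent copies of a symmetric random variable $\mathsf w$ with $|\mathsf w|\le\omega$. The invariance conditions use only $\omega$. The next assumption is needed only for upper bounds.

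**Assumption 1 (Full actuation).** We have $m=n$ and $B_o=I$. For some $\bar a>0$, $\|\mathcal A(p)\|_\infty\le\bar a$ on $\mathcal P$ and $[-\bar a,\bar a]^n\subseteq\mathcal U$.

The invariance conditions treat $B_o$ as unknown even under this assumption.

An *experiment* of length $T$ fixes $x_1$ and chooses $p_t\in\mathcal P$ and $u_t\in\mathbb R^m$ from $w_1,\dots,w_{t-1}$ and an independent random seed. Its design may depend on the plant. At *amplitude* $R\ge1$, the transitions with $\|x_t\|_\infty\le R$ are *recorded*. In particular, a trajectory that stays in $R\mathcal X$ is recorded in full.

### B. Admissible models and invariance conditions

For $\mathbb F\in\{\mathbb R,\mathbb C\}$, define

$$\mathcal M_{\mathbb F}\triangleq\{M\in\mathbb F^{n\times(ns+m)}:\|x_{t+1}-Mz_t\|_\infty\le\omega\text{ for all recorded }t\}$$

and $\mathcal W_{\mathbb F}\triangleq\{w\in\mathbb F^n:\|w\|_\infty\le\omega\}$. The admissible model set of [2] is $\mathcal M_{\mathbb R}$. A feedback law $\kappa$ gives the closed-loop regressor $g=[p\otimes x;\ \kappa(x,p)]$.

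The data satisfy the **exact condition (E)** if there are a nonempty set $\mathcal S\subseteq\mathcal X$ and a map $\kappa:\mathcal S\times\mathcal P\to\mathcal U$ such that

$$Mg+w\in\mathcal S\qquad\forall x\in\mathcal S,\ p\in\mathcal P,\ M\in\mathcal M_{\mathbb R},\ w\in\mathcal W.$$

Every method that guarantees invariance for all admissible models needs (E).

The method of [2] takes $\mathcal S=\{x:\|CW^{-1}x\|_\infty\le1\}$ and $\kappa(x,p)=\sum_jp_jK^jx$. Let $r_1,\dots,r_N$ list the entries of $w/\omega$ and of all recorded $(x_{t+1}-Mz_t)/\omega$. These are affine functions of $(M,w)$. For each vertex $x$ of $\mathcal S$, vertex $p$ of $\mathcal P$ and row $h^\top$ of $C$, the method seeks $\phi>0$, $\lambda_k\ge0$, $X\succ0$ and $V$ such that

$$\begin{bmatrix}W^\top Y+Y^\top W-Y^\top XY&\phi h\\ \phi h^\top&\phi\end{bmatrix}\succcurlyeq0\tag{2}$$

and, for all real $M,w,\xi$,

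$$\phi-\sum_k\lambda_k(1-r_k^2)-2\xi^\top(Mg+w)+\xi^\top(V+V^\top-V^\top X^{-1}V)\xi\ge0.\tag{3}$$

With $Y=I$, (2) is the first LMI of [2, Thm. 3], and Algorithm 1 of [2] updates $Y$ at each iteration. Inequality (3) is the second LMI, written as a quadratic form after a Schur complement.

The data satisfy the **LMI condition (L)** if (2), (3) and the state and input constraints are feasible for some $C$, $W$, $K^j$ and matrices $Y$. Lower bounds for (L) thus cover every template, initialization and number of iterations. Upper bounds show that a feasible point exists, without claiming that the iteration finds it.

**Problem 1.** For $\bullet\in\{\mathrm E,\mathrm L\}$, let $T_\bullet(R)$ be the least length of an experiment whose data at amplitude $R$ satisfy $(\bullet)$ with probability at least $1/2$. Estimate both numbers, and determine how far $T_{\mathrm L}$ can exceed $T_{\mathrm E}$.

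## IV. Sample Complexity of the Invariance Conditions

### A. Complex models

A positive semidefinite real matrix remains so on complex vectors. The LMIs therefore also guard against complex models. To make this precise, fix $C$, $W$, $K^j$ and let

$$\rho\triangleq\sup\left\{\|CW^{-1}(Mg+w)\|_\infty:\ x\in\mathcal S,\ p\in\mathcal P,\ M\in\mathcal M_{\mathbb C},\ w\in\mathcal W_{\mathbb C}\right\}.$$

**Lemma 3.** If all the inequalities (2), (3) are feasible, then $\rho\le1$. Conversely, they are feasible for suitable matrices $Y$ if $\rho<1$ and the recorded $z_t$ span $\mathbb R^{ns+m}$.

The proof is in the Appendix. It rests on the classical link between semidefinite relaxations and complex quadratic problems; see, e.g., [15].

### B. A covering game

One player picks a distribution $\nu$ on $\mathcal P$, and the other then picks a direction $a$ of model error. For a random threshold $\chi\ge0$, define

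$$\Pi(\chi)\triangleq\sup_\nu\ \inf_{\|a\|_{\mathcal P}=1}\Pr\left(|a^\top p|\ge\chi\right),$$

where $p\sim\nu$ is independent of $\chi$. This value is nonincreasing in $\chi$. A similar max–min quantity is used for bandits in [16]. The two thresholds we need are

$$\chi_{\mathrm E}(w)\triangleq\frac{\omega-|w|}{R(1-\omega)},\qquad\chi_{\mathrm L}(w)\triangleq\frac{\sqrt{\omega^2-w^2}}{R(1-\omega)}.\tag{4}$$

When the argument is omitted, they are evaluated at $\mathsf w$.

**Theorem 4 (Sample complexity).** Let $\bullet\in\{\mathrm E,\mathrm L\}$. For every plant,

$$T_\bullet(R)\ge\frac1{2\Pi(\chi_\bullet)}.\tag{5}$$

Under Assumption 1, if $0<\tau\le1$ and $0<\pi\le\Pi(\chi_\bullet+\tau)$, then

$$T_\bullet(R)\le c_n\frac{s}{\tau^n\pi}\ln\frac2{\tau\pi}.\tag{6}$$

The bound (6) is achieved with $\mathcal S=\mathcal X$ and a linear gain-scheduled controller.

*Proof.* Write $\chi=\chi_\bullet$. Let $\mathbb F=\mathbb R$ for (E) and $\mathbb F=\mathbb C$ for (L).

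*Step 1: a necessary condition.* We claim that $(\bullet)$ implies

$$\forall a\text{ with }\|a\|_{\mathcal P}=1\quad\exists t\le T:\quad|a^\top p_t|\ge\chi(w_{t,1}).\tag{7}$$

Suppose that (7) fails for some $a$. Then there is $\theta>1-\omega$ with $\theta|a^\top p_t|\le(1-\omega)\chi(w_{t,1})$ for all $t\le T$. Define a real matrix $\Delta$ by

$$\Delta[p\otimes x;\ u]=\theta\,(a^\top p)(e_1^\top x)\,e_1.$$

For recorded $t$ we have $|e_1^\top\Delta z_t|\le R(1-\omega)\chi(w_{t,1})$. By (4), $M_o\pm\Delta\in\mathcal M_{\mathbb R}$ in case (E), and $M_o\pm\mathrm i\Delta\in\mathcal M_{\mathbb C}$ in case (L).

Let $(\bullet)$ hold with the set $\mathcal S$, and put $r=\sup_{x\in\mathcal S}|e_1^\top x|\le1$. Then

$$|e_1^\top(Mg+w)|\le r\qquad\forall x\in\mathcal S,\ p\in\mathcal P,\ M\in\mathcal M_{\mathbb F},\ w\in\mathcal W_{\mathbb F}.$$

For (E) this follows from invariance. For (L) it follows from Lemma 3, since by polarity $e_1^\top/r$ is a convex combination of the rows of $\pm CW^{-1}$.

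Maximizing over $w$ gives $|e_1^\top Mg|\le r-\omega$, so $r>0$. Applying this to the two models above and taking half the difference gives $\theta|a^\top p||e_1^\top x|\le r-\omega$. Hence $\theta r\le r-\omega\le(1-\omega)r$, a contradiction.

*Step 2: the lower bound.* Take an experiment that succeeds with probability at least $1/2$, and let $\nu$ be the average of the laws of $p_1,\dots,p_T$. Since $w_t$ is independent of $p_t$, (7) and a union bound give

$$\tfrac12\le T\Pr\nolimits_{p\sim\nu}(|a^\top p|\ge\chi)$$

for every $a$ with $\|a\|_{\mathcal P}=1$. This proves (5).

*Step 3: an experiment.* Choose $\nu$ such that $\Pr(|a^\top p|\ge\chi+\tau)\ge\pi/2$ whenever $\|a\|_{\mathcal P}=1$. Fix $p^0\in\mathcal P$, and make the following draws independently.

- At odd $t$, set $p_t=p^0$ and $u_t=-\mathcal A(p^0)x_t+\tilde u_t$, with $\tilde u_t$ uniform on $[-2R,2R]^n$.
- At even $t$, draw $p_t\sim\nu$ and draw $u_t$ uniformly from $\{\pm2\bar aR\}^n$.

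The tuples $(x,p,u,w)$ at even times are i.i.d. and have independent components. The state $x$ has density $(4R)^{-n}$ on $R\mathcal X$.

Every real linear functional of $z=[p\otimes x;\ u]$ has a unique form

$$f(z)=p^\top Fx+v^\top(u+\mathcal A(p)x).$$

Put $[f]\triangleq\max_{x\in\mathcal X}\|Fx\|_{\mathcal P}$, which vanishes only for $F=0$. Fix a row index $j$. For $[f]=1$, an arbitrary real linear functional $f'$, and $\|v\|_1=1$, define the events

$$E_j(f,f')=\{x\in R\mathcal X,\ f(z)\ge R(\chi(w_j)+\tau/2),\ w_jf'(z)\le0\},$$

$$E(v)=\{x\in R\mathcal X,\ v^\top(u+\mathcal A(p)x)\ge\bar aR\}.$$

We show that each has probability at least $\varepsilon\triangleq(\pi/4)(\tau/16)^n$. For the first event, let $(F,v)$ represent $f$. Choose a vertex $\bar x$ of $\mathcal X$ such that $a=F\bar x$ has $\|a\|_{\mathcal P}=1$, and impose the following conditions in turn.

1. $|a^\top p|\ge\chi(w_j)+\tau$. This has probability at least $\pi/2$.
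2. $x\in R\mathcal X$ and $\|x-R\operatorname{sign}(a^\top p)\bar x\|_\infty\le R\tau/2$. This has conditional probability $(\tau/8)^n$, and it gives $p^\top Fx\ge R(\chi(w_j)+\tau/2)$.
3. $v_ku_k\ge0$ for all $k$. This has conditional probability at least $2^{-n}$, and it gives $v^\top(u+\mathcal A(p)x)\ge\bar aR\|v\|_1\ge0$.
4. $w_jf'(z)\le0$. The earlier conditions depend on $w_j$ only through $|w_j|$. By symmetry, this has conditional probability at least $1/2$.

Thus $\Pr E_j(f,f')\ge\varepsilon$. Condition 3 and $x\in R\mathcal X$ also give $\Pr E(v)\ge4^{-n}\ge\varepsilon$.

Let $\hat z=z$ if $x\in R\mathcal X$, and $\hat z=0$ otherwise. In the coordinates $(\hat z,w_j\hat z,\chi(w_j))\in\mathbb R^{2n(s+1)+1}$, each event is an intersection of at most two closed half-spaces. Apply Lemma 1 with $\delta=1/(2n)$ for each $j$. For a length bounded as in (6), with probability at least $1/2$, every one of these events contains a sample. Assume from now on that this happens.

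*Step 4: invariance.* A nonzero $f$ can be scaled so that either $[f]=1$, or $F=0$ and $\|v\|_1=1$. In both cases it is positive at a recorded sample. The recorded $z_t$ therefore span, and $\mathcal M_{\mathbb F}$ is compact.

Take $C=W=I$ and $\kappa(x,p)=-\mathcal A(p)x$. The state and input constraints hold, $M_og=0$, and $f(g)=p^\top Fx$. Fix $M\in\mathcal M_{\mathbb F}$ and $j$, and put

$$D(z)=e_j^\top(M-M_o)z,\qquad\theta=\max_{x\in\mathcal X,\,p\in\mathcal P}|D(g)|.$$

If $\theta>0$, choose $\alpha\in\mathbb F$ of modulus one such that $\alpha D(g)=\theta$ at a maximizer. Then $f=\operatorname{Re}(\alpha D)/\theta$ has $[f]=1$. At a sample in $E_j(f,\operatorname{Re}D)$,

$$\omega^2\ge|w_j-D(z)|^2\ge w_j^2+|D(z)|^2.$$

In the real case the sign condition even gives $\omega\ge|w_j|+|D(z)|$. In both cases, by (4),

$$R(1-\omega)\chi(w_j)\ge|D(z)|\ge\theta f(z)\ge\theta R(\chi(w_j)+\tau/2).$$

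Hence $\theta<1-\omega$, and $\|Mg+w\|_\infty<1$ for all $w\in\mathcal W_{\mathbb F}$. For $\mathbb F=\mathbb R$ this is (E). For $\mathbb F=\mathbb C$, compactness gives $\rho<1$, and Lemma 3 gives (L). ∎

If $0\in\mathcal P$, the choice $p^0=0$ makes this experiment open-loop. The experiment need not respect the constraints; Section VI gives one that does. Since (6) uses a set and a controller from the class of [2], the gaps below do not come from that parameterization.

## V. The Gap Between the Two Conditions

### A. Worst case over scheduling sets and disturbance laws

The separating instances use a cube with a spike on each axis:

$$\mathcal P_b\triangleq\operatorname{conv}\left([-1,1]^s\cup\{\pm bs\,e_j\}_{j=1}^s\right),\qquad0<b<1.$$

A few samples at the spikes cover this set up to the threshold $b$. Above $b$ the spikes no longer help. The next lemma proves this, together with two bounds for general polytopes. Part (i) follows the polynomial method of Barvinok [17].

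**Lemma 5.**

(i) For every $\mathcal P$ and $0<b\le3/4$, $\Pi(b)\ge b^{35sb^2+2}$.

(ii) For every $\mathcal P$, $\chi$ and constant $b>0$, $\Pi(\max\{\chi,b\})\ge\frac12\Pi(\chi)\Pi(b)$.

(iii) For $\mathcal P=\mathcal P_b$, $\Pi(b)\ge1/s$, whereas $\Pi(y)\le2e^{-sJ(y)}$ for $y>b$.

*Proof.* (i) First let $b\le1/5$ and $k=\lceil8sb^2\rceil$. Homogeneous polynomials of degree $k$ form a space of dimension $d\le(e(s+k)/k)^k$, so

$$d\,b^{2k}\le\left(e(b^2+\tfrac18)\right)^k\le\tfrac12.$$

For the measure of Lemma 2 and $\|a\|_{\mathcal P}=1$,

$$2b^{2k}\le1/d\le\mathbb E(a^\top p)^{2k}\le b^{2k}+\Pr(|a^\top p|\ge b).$$

Thus $\Pi(b)\ge b^{2k}\ge b^{16sb^2+2}$.

For $1/5<b\le3/4$, take a maximal $1/4$-separated subset of $\mathcal P$ in the norm with unit ball $\operatorname{conv}(\pm\mathcal P)$. By comparing volumes, it has at most $9^s$ points. For each $a$, one of them has $|a^\top p|\ge3/4$. Hence $\Pi(b)\ge9^{-s}$, and $35b^2\ln(1/b)\ge\ln9$ on this interval.

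(ii) Take distributions $\nu,\nu_0$, and let $q=\inf_a\Pr_{\nu_0}(|a^\top p|\ge b)$. Under $(\nu+\nu_0)/2$, the event $|a^\top p|\ge\max\{\chi,b\}$ has probability at least

$$\tfrac12\Pr\nolimits_\nu(|a^\top p|\ge\chi\ge b)+\tfrac q2\Pr(\chi<b)\ge\tfrac q2\Pr\nolimits_\nu(|a^\top p|\ge\chi).$$

Take the infimum over $a$ and then the suprema over $\nu,\nu_0$.

(iii) Here $\|a\|_{\mathcal P}=\max\{\|a\|_1,bs\|a\|_\infty\}$. If this equals one, then $bs\|a\|_\infty\ge b$. The uniform distribution on the points $bs\,e_j$ gives $\Pi(b)\ge1/s$.

Now take $a=\sigma/s$, which has norm one. Each $p\in\mathcal P_b$ is a convex combination of some $p'\in[-1,1]^s$ and some $p''$ with $\|p''\|_1\le bs$. Since $|a^\top p''|\le b<y$, the inequality $|a^\top p|\ge y$ forces $|a^\top p'|\ge y$. By (1),

$$\Pr\nolimits_\sigma(|a^\top p|\ge y)\le2e^{-sJ(y)}\qquad\forall p\in\mathcal P_b.\tag{8}$$

For any $\nu$, the infimum over $a$ is at most the average over $\sigma$, which proves the claim. ∎

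We now allow the LMIs an experiment of $\ell\ge1$ times the amplitude. Define

$$\gamma\triangleq\frac{\omega}{R(1-\omega)},\qquad\beta\triangleq\frac{2\gamma}{1+\ell^2}.$$

If $\omega\le1/3$, then $\beta\le1/2$ for all $R$ and $\ell$.

**Theorem 6 (Worst-case gap).** Let Assumption 1 hold and let $\beta\le1/2$.

(i) For every $\mathcal P$ and every law of $\mathsf w$,

$$T_{\mathrm L}(\ell R)\le c_n\,s\,\beta^{-n-2}\,e^{80s\beta^2\ln(1/\beta)}\;T_{\mathrm E}(R)\ln\frac{2T_{\mathrm E}(R)}\beta.$$

(ii) Let $\mathcal P=\mathcal P_{\beta/2}$, and let $\mathsf w$ be uniform on $[-\omega',\omega']$ with $\omega'=\big(1-\frac1{2+2\ell^2}\big)\omega$. Then

$$T_{\mathrm E}(R)\le c_n\,\ell^2s^2\beta^{-n}\ln\frac{\ell s}\beta,\qquad T_{\mathrm L}(\ell R)\ge\tfrac14e^{s\beta^2/8}.$$

*Proof.* At amplitude $\ell R$, the threshold for (L) is $\chi_{\mathrm L}/\ell$. We use

$$\chi_{\mathrm L}^2=\chi_{\mathrm E}(2\gamma-\chi_{\mathrm E}),\qquad2\gamma-\beta=\ell^2\beta,\qquad\chi_{\mathrm E},\beta\in[0,\gamma],\tag{9}$$

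and the fact that $y(2\gamma-y)$ increases on $[0,\gamma]$.

(i) Assume $T_{\mathrm E}(R)<\infty$, and put $y=\max\{\chi_{\mathrm E},\beta\}$. By (9), $\chi_{\mathrm L}^2\le y(2\gamma-y)\le\ell^2\beta y$. With $\tau=\beta/4$, the arithmetic–geometric mean inequality gives

$$\chi_{\mathrm L}/\ell+\tau\le\tfrac12\left(y+\tfrac32\beta\right)\le\max\{\chi_{\mathrm E},\tfrac32\beta\}.$$

Lemma 5(i), (ii) and (5) now yield

$$\Pi(\chi_{\mathrm L}/\ell+\tau)\ge\tfrac12\Pi(\chi_{\mathrm E})\Pi(\tfrac32\beta)\ge\pi\triangleq\frac{\beta^{79s\beta^2+2}}{4T_{\mathrm E}(R)}.$$

Since $s\beta^2\ln(1/\beta)\le\beta^{-s\beta^2}$, the factor $\ln(2/(\tau\pi))$ is at most a constant times $\beta^{-s\beta^2}\ln(2T_{\mathrm E}(R)/\beta)$. Substitution into (6) proves (i).

(ii) Here $\chi_{\mathrm E}$ is uniform on $[\beta/4,\gamma]$. With $\tau=\beta/8$,

$$\Pr(\chi_{\mathrm E}+\tau\le\beta/2)\ge\frac\beta{8\gamma}\ge\frac1{8\ell^2}.$$

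Lemma 5(iii) gives $\Pi(\chi_{\mathrm E}+\tau)\ge1/(8\ell^2s)$, and (6) gives the first bound. By (9),

$$\chi_{\mathrm L}/\ell\ge\ell^{-1}\sqrt{\tfrac\beta4\left(2\gamma-\tfrac\beta4\right)}>\beta/2.$$

Lemma 5(iii) gives $\Pi(\chi_{\mathrm L}/\ell)\le2e^{-s\beta^2/8}$, and (5) gives the second bound. ∎

For $\ell=1$, the exponential gap arises from uniform disturbances that fill three quarters of their declared range. For fixed $n$ and $\gamma$, the amplification $\ell=s^{1/4}$ always reduces the gap to a polynomial in $s$ times $\ln(2T_{\mathrm E})$. Any amplification $\ell=o((s/\ln s)^{1/4})$ with $\beta\le1/2$ can leave a superpolynomial gap.

### B. Box scheduling sets

For a box, the exponents can be computed exactly. The function $J$ is, up to the base of the logarithm, the exponent of [11]. The worst-case disturbance there corresponds to $\mathsf w=0$, for which the two thresholds coincide.

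**Corollary 7.** Let Assumption 1 hold, $\mathcal P=[-1,1]^s$ and $s\ge3$. Suppose that $\Pr(\chi_\bullet\le1-1/s)\ge1/s$. Then, with $G_\bullet\triangleq\mathbb E\,e^{-sJ(\chi_\bullet)}$,

$$\frac1{4G_\bullet}\le T_\bullet(R)\le\frac{s^{c_n}}{G_\bullet}.$$

*Proof.* Averaging over $a=\sigma/s$ and using (1) gives $\Pi(\chi_\bullet)\le2G_\bullet$. The lower bound follows from (5).

For the upper bound, let $\nu$ be uniform on $\{\pm1\}^s$ and let $\|a\|_1=1$. By symmetry we may assume $a\ge0$. Given $0\le y\le1-1/s$, let $k\le s$ be the least integer with $y'\triangleq2k/s-1\ge y+1/s$.

The vertices with exactly $k$ positive entries have total probability $\binom sk2^{-s}\ge e^{-sJ(y')}/(s+1)$. The average of $a^\top p$ over the cyclic shifts of any such vertex is $y'$. Hence at least a fraction $1/s$ of them satisfy $a^\top p\ge y'$. Since $y'\le y+3/s$, convexity gives

$$s\left(J(y')-J(y)\right)\le s\left(J(1)-J(1-3/s)\right)\le\tfrac32\ln(2s).$$

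For an absolute constant $c$, it follows that

$$\Pi(\chi_\bullet+1/s)\ge s^{-c}G',\qquad G'\triangleq\mathbb E\left[e^{-sJ(\chi_\bullet)};\ \chi_\bullet\le1-1/s\right].$$

By hypothesis, $G_\bullet-G'\le e^{-sJ(1-1/s)}\le sG'$ and $G'\ge2^{-s}/s$. Apply (6) with $\tau=1/s$. ∎

We evaluate two cases for fixed $n,\gamma$ and $s\to\infty$, writing $\eta=1-|\mathsf w|/\omega$.

*A nearly tight bound.* Let $\mathsf w$ be uniform on $(1-s^{-1/2})[-\omega,\omega]$. Then $\eta\ge s^{-1/2}$ always, and $\eta\le s^{-1/2}+1/s$ with probability at least $1/s$. The bounds on $J$ give

$$\ln T_{\mathrm E}=O(\ln s),\qquad\ln T_{\mathrm L}=\gamma^2\sqrt s+O(\ln s).$$

*A tight bound.* Let $\mathsf w$ have density proportional to $\exp(-1/(1-w^2/\omega^2))$ on $(-\omega,\omega)$, and put $y=\eta(2-\eta)$. Up to a constant, $G_\bullet=\int_0^1e^{-\psi_\bullet}d\eta$ with $\psi_\bullet=sJ(\chi_\bullet)+1/y$. We have

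$$\psi_{\mathrm E}\ge\frac{s\gamma^2\eta^2}2+\frac1{2\eta},\qquad\psi_{\mathrm L}\ge\frac{s\gamma^2y}2+\frac1y.$$

The right sides are minimized at $\eta=(2\gamma^2s)^{-1/3}$ and $y=\gamma^{-1}\sqrt{2/s}$. On an interval of length $1/s$ about each minimizer, $\psi_\bullet$ is within $O(1)$ of that minimum. Therefore

$$\ln T_{\mathrm E}=\tfrac34(2\gamma^2s)^{1/3}+O(\ln s),\qquad\ln T_{\mathrm L}=\gamma\sqrt{2s}+O(\ln s).$$

### C. Stabilization with per-sample multipliers

The obstruction also applies to stabilization. Let $n=1$, and impose a certificate of the type in [6] separately at each vertex $p$ of $\mathcal P$. It provides a gain $k$ and weights $\lambda_t\ge0$ on the recorded samples such that $|M[p;k]|<1$ for every real $M$ with

$$Q(M)\triangleq\sum_t\lambda_t\left(\omega^2-(x_{t+1}-Mz_t)^2\right)\ge0.$$

Suppose that (7) fails for the threshold $(1-\omega)\chi_{\mathrm L}$. Step 1 then gives $M_o+\mathrm i\Delta\in\mathcal M_{\mathbb C}$ with $\theta>1$. It follows that $Q(M_o+y\Delta)=q_0+q_1y-q_2y^2$ with $q_0\ge q_2\ge0$. This polynomial is nonnegative on an interval of length two.

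At a vertex with $|a^\top p|=1$, the closed-loop poles at the two ends of this interval differ by $2\theta>2$, which is impossible. Thus (5) holds for these certificates with the threshold $(1-\omega)\chi_{\mathrm L}$.

Now take the instance of Theorem 6(ii) with $\ell=1/(1-\omega)$. These certificates need exponentially many samples. By Step 4, polynomially many samples suffice for one gain-scheduled controller to make all admissible closed loops contractive.

## VI. Numerical Example

Consider the scalar system

$$x_{t+1}=\Big(\frac{1.2}s\sum_{j=1}^sp_{t,j}\Big)x_t+u_t+w_t,$$

with $\mathcal P=\mathcal P_{1/2}$, $\mathcal U=[-1.2,1.2]$, $\omega=0.5$ and $R=1$. It is open-loop unstable. The actual disturbances are $\pm0.4$ with equal probability.

*Exact condition.* Start at $x_1=0$. At odd times apply $p=0$ and $u=0.6$, so that the next state is $0.2$ or $1$. At even times apply $p=(s/2)e_j$ and $u=0$, using each $j$ exactly $k$ times. The trajectory has length $T=2sk$ and satisfies all constraints.

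Except with probability at most $2s(3/4)^k+2^{1-sk}$, both disturbance signs occur at odd times, and both occur together with $x=1$ for every $j$. The error $[d^\top\ d_B]$ of any admissible real model then satisfies $|d_B|\le1/6$ and $|d_j|\le0.2/s$, so $\|d\|_{\mathcal P}\le0.2$. With $u=-\mathcal A(p)x$ and $|x|\le1$,

$$|x^+|\le0.2+1.2/6+0.5=0.9.$$

Hence $\mathcal X$ is RCI for all admissible models.

*LMI condition.* Here $\chi_{\mathrm L}=0.6$. If $2Te^{-sJ(0.6)}<1$, then by (8) some $a=\sigma/s$ violates (7). The LMIs are then infeasible on every trajectory in $\mathcal X$, for every realization of the disturbance. They do become feasible for a long enough experiment, by (6) and Lemma 5(i). Table I evaluates these bounds, with $J(0.6)=0.19274\ldots$

**Table I.** Trajectory lengths for the example.

| $s$ | 50 | 100 | 200 |
|---|---|---|---|
| Necessary for the rank condition of [2] | 51 | 101 | 201 |
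| Sufficient for (E), with probability $0.99$ | 3300 | 7000 | 15200 |
| Necessary for (L) | $7.6\cdot10^3$ | $1.1\cdot10^8$ | $2.7\cdot10^{16}$ |

## VII. Conclusion

Replacing the LMIs of [2] by an exact invariance test can reduce the required data from exponential to polynomial in the number of scheduling parameters. For fully actuated plants of fixed order with box constraints and $\beta\le1/2$, Theorem 6 also limits the saving available to any method that covers all admissible models. Its two exponents agree up to a factor $O(\ln(1/\beta))$.

The results concern data rather than computation, since the scheduling sets in the examples have exponentially many vertices. It remains open to remove the logarithm in the exponent, to obtain upper bounds for underactuated plants, and to find the joint dependence on $n$ and $s$.

## VIII. Appendix: Proof of Lemma 3

Fix a pair of vertices and a row $h^\top$ of $C$. Put $c=W^{-\top}h$, $y=Mg+w$ and $\zeta=(1,\operatorname{vec}M,w)$. There are real vectors $f$ and $b_k$ with $c^\top y=f^\top\zeta$ and $r_k=b_k^\top\zeta$. Define

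$$H(\mu,\lambda)\triangleq\mu e_1e_1^\top-ff^\top-\sum_k\lambda_k(e_1e_1^\top-b_kb_k^\top).$$

Suppose that (2) and (3) hold. Completing squares gives

$$W^\top X^{-1}W\succcurlyeq W^\top Y+Y^\top W-Y^\top XY,\qquad V+V^\top-V^\top X^{-1}V\preccurlyeq X.$$

The first inequality and (2) imply $X^{-1}\succcurlyeq\phi cc^\top$. The second and (3) at $\xi=X^{-1}y$ imply

$$\phi-\sum_k\lambda_k(1-r_k^2)\ge y^\top X^{-1}y\ge\phi(c^\top y)^2$$

for all real $(M,w)$. By homogeneity and continuity, $H(1,\lambda/\phi)\succcurlyeq0$. Evaluating the associated Hermitian form at a complex $\zeta$ gives

$$1-|c^\top y|^2\ge\sum_k\frac{\lambda_k}\phi(1-|r_k|^2)\ge0\qquad\text{on }\mathcal M_{\mathbb C}\times\mathcal W_{\mathbb C}.$$

Since $g$ is bilinear in $(p,x)$, this bound extends from the vertices to $\mathcal P\times\mathcal S$. Thus $\rho\le1$.

Conversely, let $\rho<1$ and consider the semidefinite program

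$$\sup\left\{f^\top\Xi f:\ \Xi\succcurlyeq0,\ e_1^\top\Xi e_1=1,\ b_k^\top\Xi b_k\le1\ \forall k\right\}.$$

It is feasible because $M_o$ is admissible. For a feasible $\Xi=GG^\top$ with $G$ square, the vector $v_1=G^\top e_1$ has unit length. Choose a unit vector $v_2\perp v_1$ such that $G^\top f\in\operatorname{span}\{v_1,v_2\}$. Then $\zeta=G(v_1+\mathrm iv_2)$ satisfies

$$e_1^\top\zeta=1,\qquad|b_k^\top\zeta|^2\le b_k^\top\Xi b_k\le1,\qquad|f^\top\zeta|^2=f^\top\Xi f.$$

So the value of the program is at most $\rho^2<1$.

The dual program is $\inf\{\mu:H(\mu,\lambda)\succcurlyeq0,\ \lambda\ge0\}$. The recorded $z_t$ span, so $e_1$ and the $b_k$ span. Hence $\lambda_k=\bar\lambda$, $\mu=(N+1)\bar\lambda$ is strictly feasible for large $\bar\lambda$, and by Slater's theorem there is no duality gap. Mixing a nearly optimal dual point with a strictly feasible one gives $\lambda\ge0$ with $H(1,\lambda)\succ0$.

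Since $y$ is linear in $\zeta$, for small $\delta>0$ we have

$$1-\sum_k\lambda_k(1-r_k^2)\ge y^\top(cc^\top+\delta I)y$$

for all real $(M,w)$. Set $\phi=1$, $X=V=(cc^\top+\delta I)^{-1}$ and $Y=X^{-1}W$. The upper left block of (2) is then $hh^\top+\delta W^\top W$, so (2) holds. The left side of (3) is at least $(\xi-X^{-1}y)^\top X(\xi-X^{-1}y)\ge0$. ∎
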